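\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\spo}{\mathrm{sp}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\PG}{\mathbf{P}(G)}
\numberwithin{equation}{section}

\begin{document}

\title{A Direct Convergence Proof for Iterative Conditional Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative Conditional Fitting computes roots of the likelihood equations
for a Gaussian covariance matrix with prescribed zeros. We give a short
proof of its convergence theorem, which is due to Chaudhuri, Drton and
Richardson. The proof rests on the normal equations of least squares and the
inequality $\log x\le x-1$, which together bound the size of an update by
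the gain in likelihood. It needs neither uniqueness of partial maxima nor
continuity of the update maps, and it makes no use of fixed points. The
argument carries over to multivariate updates.\\[0.1cm]
{\scriptsize {\em Some key words}: Convergence; Covariance graphs; Iterative
conditional fitting; Least squares; Maximum likelihood estimation}
\end{abstract}

\section{Introduction}

This paper concerns the computation of maximum likelihood (ML) estimates when
some entries of a Gaussian covariance matrix are known to vanish. For four
variables, say, the matrix might have the form
\[
\Sigma=\begin{pmatrix}
\sigma_{11}&\sigma_{12}&0&\sigma_{14}\\
\sigma_{12}&\sigma_{22}&\sigma_{23}&0\\
0&\sigma_{23}&\sigma_{33}&\sigma_{34}\\
\sigma_{14}&0&\sigma_{34}&\sigma_{44}
\end{pmatrix}.
\]
Such a pattern is recorded in a {\em covariance graph}, whose edges mark the
covariances that are left free. Here the graph is the cycle
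$1\bi2\bi3\bi4\bi1$.

The likelihood of a covariance graph model can have several local maxima
(Drton and Richardson, 2004). The {\em Iterative Conditional Fitting\/} (ICF)
algorithm of Drton and Richardson (2003) and Chaudhuri, Drton and Richardson
(2005) increases it by refitting one row and column of $\Sigma$ at a time.
The main theorem of the latter paper says that the accumulation points of ICF
are saddle points or local maxima with a common likelihood value, and that
the iterates converge if the likelihood equations have finitely many roots.

We prove this theorem by comparing the standardized regression residuals
before and after an update. Their squared distance is at most the drop in
deviance per observation, and they determine the change in $\Sigma^{-1}$.
Since the deviance cannot fall below zero, the updates must become small, and
the theorem follows quickly. The proof is in \S\ref{sec:icf} and uses only
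the two elementary observations that close \S\ref{sec:model}. Multivariate
updates are treated in \S\ref{sec:multi}. In \S\ref{sec:loj}, on which
nothing else depends, we show that the same bound also yields convergence of
ICF when the number of roots is infinite.

\section{Covariance graph models}\label{sec:model}

Let $G$ be a graph on $V=\{1,\dots,p\}$, with edges written $i\bi j$, and let
$\spo(i)=\{j\mid j\bi i\}$. We write $\PG$ for the set of positive definite
$V\times V$ matrices with $\sigma_{ij}=0$ for all distinct non-adjacent $i$
and $j$. Let $Y$ be the centred $p\times n$ data matrix. As in Chaudhuri et
al.\ (2005), the sample covariance matrix $S=YY'/n$ is assumed to be positive
definite.

Put $K=\Sigma^{-1}$. The log-likelihood function on $\PG$ is
$\ell(\Sigma)=\text{const}-nd(\Sigma)/2$, where
\begin{equation}\label{eq:d}
d(\Sigma)=\log|\Sigma|+\tr(KS)-\log|S|-p=\sum_{j=1}^p(\mu_j-1-\log\mu_j)
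\end{equation}
is the deviance per observation and $\mu_1,\dots,\mu_p$ are the eigenvalues
of $S^{1/2}KS^{1/2}$. With $M(\Sigma)=KSK-K$, the derivative of $d$ in a
direction $A$ is $-\tr\{M(\Sigma)A\}$. The {\em likelihood equations\/} are
therefore
\begin{equation}\label{eq:lik}
M(\Sigma)_{ij}=0,\qquad i\in V,\quad j\in\{i\}\cup\spo(i).
\end{equation}
A root that is not a local extremum of $\ell$ is a {\em saddle point}.

We record two consequences of \eqref{eq:d}.
\begin{enumerate}
\item[(A)] {\em The function $d$ is non-negative, and each set
$\{\Sigma\in\PG\mid d(\Sigma)\le c\}$ is compact.} Indeed, $\mu-1-\log\mu$ is
non-negative and tends to infinity as $\mu\to0$ or $\mu\to\infty$. A bound on
$d$ thus confines the $\mu_j$ to a compact subinterval of $(0,\infty)$.
\item[(B)] {\em Every root of \eqref{eq:lik} is a saddle point or a local
maximum of $\ell$.} Indeed, $d(e^t\Sigma)=pt+e^{-t}\tr(KS)+\text{const}$ is
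strictly convex in $t$, so $\ell$ has no local minimum.
\end{enumerate}

\section{Existing convergence arguments}\label{sec:old}

Drton and Richardson (2003, \S4.5) observe that each ICF update maximizes
$\ell$ over a section of $\PG$, and pass from this directly to the optimality
of an accumulation point over all sections. This passage needs an argument,
because an iterate is only known to be optimal for the section just visited.
For general functions, cyclic maximization can accumulate at non-stationary
points (Powell, 1973).

Chaudhuri et al.\ (2005) obtain the required argument from Drton and Eichler
(2006, Appendix), who build on Zangwill (1969) and Lauritzen (1996, Appendix
A.4). This is the closest earlier work, and the simplest complete proof known
to us. One checks that each section has a unique maximizer, and that this
maximizer depends continuously on the current estimate. Continuity makes the
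set of accumulation points invariant under a full cycle. Uniqueness then
makes each accumulation point a fixed point of every update, and so a root. A
further argument from uniform continuity shows that the set is connected.
For a penalized version of the problem, Wang (2012) appeals instead to the
general theory of Tseng (2001), which he applies by checking uniqueness of
the block optima.

Below, one inequality takes the place of these steps. Its ingredients are
familiar. Dividing regression coefficients by the residual standard deviation
is the device by which Olsen (1978) makes a Gaussian log-likelihood concave;
Khare et al.\ (2016) use it for covariance estimation. The block inversion
\eqref{eq:block} is standard and appears in Wang (2012). Deducing convergence
from vanishing steps goes back to Ostrowski (1966, Theorem 28.1); see
Marjanovic and Hero (2014) for an application to sparse inverse covariance
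matrices. Our contribution is the bound \eqref{eq:gain}--\eqref{eq:step} for
ICF, which we have not found in the literature, and the proof that it gives.

\section{Iterative conditional fitting with univariate updates}\label{sec:icf}

\subsection{The algorithm}

Fix $i\in V$ and $\Sigma\in\PG$, and write $-i=V\setminus\{i\}$. Let $H$ be
the matrix $(\Sigma_{-i,-i})^{-1}$, padded with zeros in row and column $i$.
With $e_j$ denoting the $j$-th unit vector, put
\[
u=e_i-\sum_{j\in\spo(i)}\sigma_{ij}He_j,\qquad
\lambda=\sigma_{ii}-\Sigma_{i,-i}(\Sigma_{-i,-i})^{-1}\Sigma_{-i,i}.
\]
The formulas for the inverse and determinant of a partitioned matrix read
\begin{equation}\label{eq:block}
K=H+uu'/\lambda,\qquad |\Sigma|=\lambda\,|\Sigma_{-i,-i}|.
\end{equation}
The rows $Z_j=e_j'HY$ are the {\em pseudo-variables\/} of ICF, and
$u'Y=Y_i-\sum_{j\in\spo(i)}\sigma_{ij}Z_j$ is a regression residual.

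\begin{algorithm}[Chaudhuri et al., 2005]\label{alg:icf}
Start from any $\Sigma^{(0)}\in\PG$. In cycle $r$, put
$\Sigma^{(r,0)}=\Sigma^{(r)}$, and for $i=1,\dots,p$ pass from
$\Sigma=\Sigma^{(r,i-1)}$ to $\hat\Sigma=\Sigma^{(r,i)}$ as follows.
\begin{enumerate}
\item[(i)] Keep the block $\Sigma_{-i,-i}$ and the prescribed zeros.
\item[(ii)] Take for $\hat\sigma_{ij}=\hat\sigma_{ji}$, $j\in\spo(i)$, the
least squares coefficients of $Y_i$ on the $Z_j$, $j\in\spo(i)$.
\item[(iii)] Choose $\hat\sigma_{ii}$ so that $\hat\lambda$ is the mean
squared residual $\hat u'S\hat u$.
\end{enumerate}
Then put $\Sigma^{(r+1)}=\Sigma^{(r,p)}$.
\end{algorithm}

Here and below, a hat marks a quantity computed from $\hat\Sigma$. The matrix
$H$ is the same for $\Sigma$ and $\hat\Sigma$. Since $S$ is positive definite
and the vectors $e_i$ and $He_j$, $j\ne i$, are linearly independent, the
regression has full rank and $\hat\lambda>0$. Hence $\hat\Sigma\in\PG$.

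\subsection{Standardized residuals}\label{sec:one}

We use the inner product $\langle x,y\rangle=x'Sy$ and its norm $\|x\|$. The
standardized residuals before and after the update have coefficient vectors
$v=u/\sqrt\lambda$ and $w=\hat u/\sqrt{\hat\lambda}$, so that
\[
K=H+vv',\qquad \hat K=H+ww'.
\]
Step (iii) and the normal equations of step (ii) say that
\begin{equation}\label{eq:normal}
\|w\|=1,\qquad \langle w,He_j\rangle=0\quad\text{for } j\in\spo(i).
\end{equation}
We draw two conclusions.

First, {\em the update solves row $i$ of the likelihood equations}. Row $i$
of $\hat K$ is $w_iw'$, so row $i$ of $M(\hat\Sigma)=\hat K(S\hat K-I)$ is
$w_i(w'SH+\|w\|^2w'-w')=w_i\,w'SH$. By \eqref{eq:normal} and $He_i=0$,
\begin{equation}\label{eq:row}
M(\hat\Sigma)_{ij}=0,\qquad j\in\{i\}\cup\spo(i).
\end{equation}

Second, {\em the gain $\delta=d(\Sigma)-d(\hat\Sigma)$ bounds the size of the
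update}. The vector $u-\hat u$ is a linear combination of the $He_j$,
$j\in\spo(i)$, and so is orthogonal to $w$. It follows that
$\langle v,w\rangle=\langle\hat u,w\rangle/\sqrt\lambda
=(\hat\lambda/\lambda)^{1/2}$. Now \eqref{eq:block} and $\log x\le x-1$ give
\begin{equation}\label{eq:gain}
\delta=\|v\|^2-1-2\log\langle v,w\rangle
\;\ge\;\|v\|^2+1-2\langle v,w\rangle=\|v-w\|^2.
\end{equation}
With $z=v-w$ we have $K-\hat K=wz'+zw'+zz'$. Writing $\|A\|_{\op}$ for the
spectral norm of $S^{1/2}AS^{1/2}$, we obtain
\begin{equation}\label{eq:step}
\|K-\hat K\|_{\op}\le 2\sqrt\delta+\delta.
\end{equation}

\subsection{Convergence}\label{sec:conv}

By \eqref{eq:gain} no update increases $d$. By (A), therefore, the iterates
stay in a compact subset $\Theta$ of $\PG$ and their $d$-values decrease to a
limit $d_\infty$, which is the value of $d$ at every accumulation point. The
gains $\delta$ tend to zero. By \eqref{eq:step}, so do the steps
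$\hat\Sigma-\Sigma=\hat\Sigma(K-\hat K)\Sigma$.

Suppose that $\Sigma^{(r)}\to\Sigma^*$ along a subsequence. Because the steps
tend to zero, $\Sigma^{(r,i)}\to\Sigma^*$ along the same subsequence for each
$i$. Passing to the limit in \eqref{eq:row} shows that $\Sigma^*$ solves row
$i$ of the likelihood equations for each $i$. It is thus a root, and by (B) a
saddle point or a local maximum.

Finally, suppose that there are finitely many roots, and choose
$\varepsilon>0$ so that any two are more than $3\varepsilon$ apart. For large
$r$, the iterate $\Sigma^{(r)}$ is within $\varepsilon$ of some root, by
compactness, and within $\varepsilon$ of $\Sigma^{(r+1)}$. From some cycle on
this root cannot change, so it is the only accumulation point and hence the
limit. We have proved the following.

\begin{theorem}[Chaudhuri et al., 2005]\label{thm:main}
Let $S$ be positive definite, and let $(\Sigma^{(r)})$ be generated by
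Algorithm~\ref{alg:icf} from any starting value in $\PG$. Every accumulation
point of this sequence lies in $\PG$, solves the likelihood equations, and is
a saddle point or a local maximum of $\ell$. The likelihood takes the same
value at all accumulation points. If the likelihood equations have finitely
many roots, then the sequence converges.
\end{theorem}

\section{Iterative conditional fitting with multivariate updates}
\label{sec:multi}

Chaudhuri et al.\ (2005, \S5) extend their theorem to a version of ICF that
cycles through complete sets $C_1,\dots,C_q$ covering $V$. We obtain this
extension by repeating \S\ref{sec:one} with matrices in place of vectors.

\subsection{The algorithm}

Let $C$ be one of the sets and $-C=V\setminus C$. Now $H$ denotes
$(\Sigma_{-C,-C})^{-1}$ padded with zeros, $U$ is the $V\times C$ matrix with
columns $e_i-H\Sigma e_i$, $i\in C$, and
$\Lambda=\Sigma_{C,C}-\Sigma_{C,-C}(\Sigma_{-C,-C})^{-1}\Sigma_{-C,C}$. As in
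\eqref{eq:block},
\[
K=H+U\Lambda^{-1}U',\qquad |\Sigma|=|\Lambda|\,|\Sigma_{-C,-C}|.
\]
The update keeps $\Sigma_{-C,-C}$ and the prescribed zeros. It finds the free
entries of $\hat\Sigma_{C,-C}$ by generalized least squares, minimizing
$\tr(\Lambda^{-1}\hat U'S\hat U)$ for the current $\Lambda$. It then chooses
$\hat\Sigma_{C,C}$ so that $\hat\Lambda=\hat U'S\hat U$. Since $\hat U$ has
full column rank and $C$ is complete, $\hat\Sigma\in\PG$. The normal
equations are
\begin{equation}\label{eq:normalC}
(\Lambda^{-1}\hat U'SH)_{ij}=0,\qquad i\in C,\quad j\in\spo(i)\setminus C.
\end{equation}

\subsection{Convergence}

From $\hat K_{C,V}=\hat\Lambda^{-1}\hat U'$ and
$\hat\Lambda=\hat U'S\hat U$ we get
$M(\hat\Sigma)_{C,V}=\hat\Lambda^{-1}\hat U'SH$. The columns of $H$ indexed
by $C$ vanish, so \eqref{eq:normalC} yields
\begin{equation}\label{eq:rowC}
\{\Lambda^{-1}\hat\Lambda\,M(\hat\Sigma)_{C,V}\}_{ij}=0,\qquad
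i\in C,\quad j\in\{i\}\cup\spo(i).
\end{equation}

To bound the step, give $V\times C$ matrices the inner product
$\langle A,B\rangle=\tr(A'SB)$, and put
\[
X=U\Lambda^{-1/2},\qquad \tilde X=\hat U\Lambda^{-1/2},\qquad
T=(\tilde X'S\tilde X)^{1/2},\qquad W=\tilde XT^{-1}.
\]
Then $K=H+XX'$, $\hat K=H+WW'$, $W'SW=I$ and $|T|^2=|\hat\Lambda|/|\Lambda|$.
By \eqref{eq:normalC}, $X-\tilde X$ is orthogonal to $\tilde X$. Applying
$\log x\le x-1$ to the eigenvalues of $T$ gives
\begin{align*}
\delta&=\|X-\tilde X\|^2+\tr(T^2-I)-2\log|T|\\
&\ge\|X-\tilde X\|^2+\tr\{(T-I)^2\}
=\|X-\tilde X\|^2+\|\tilde X-W\|^2\ge\tfrac12\|X-W\|^2.
\end{align*}
As $S^{1/2}W$ has orthonormal columns, \eqref{eq:step} follows as before,
with $2\delta$ in place of $\delta$.

The argument of \S\ref{sec:conv} now applies with \eqref{eq:rowC} in place of
\eqref{eq:row}. Along the convergent subsequence, $\Sigma$ and $\hat\Sigma$
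both tend to $\Sigma^*$, so the extra factor $\Lambda^{-1}\hat\Lambda$ tends
to the identity. Hence $\Sigma^*$ solves the rows of \eqref{eq:lik} indexed
by each $C_k$, and these are all the rows. Theorem~\ref{thm:main} therefore
holds for multivariate updates too.

\section{Convergence without the finiteness condition}\label{sec:loj}

Because \eqref{eq:step} is quantitative, it can be combined with the
{\L}ojasiewicz gradient inequality in the manner of Absil, Mahony and Andrews
(2005). In the form used by those authors, the inequality says that if $f$ is
real analytic near $x^*$, then there are $c>0$ and $\theta\in[0,1)$ such that
$|f(x)-f(x^*)|^\theta\le c\,|\nabla f(x)|$ for all $x$ near $x^*$. We apply
it to $d$ as a function of the free entries of $\Sigma$.

Consider Algorithm~\ref{alg:icf}, and put $g_r=d(\Sigma^{(r)})-d_\infty$ and
$\Delta_r=g_r-g_{r+1}$. The constants $c_1,c_2,c_3$ below do not depend on
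$r$. Each gain in cycle $r$ is at most $\Delta_r\le g_0$. By \eqref{eq:step},
every $\Sigma^{(r,i)}$ is therefore within $c_1\sqrt{\Delta_r}$ of
$\Sigma^{(r)}$. The map $M$ is Lipschitz on $\Theta$, so \eqref{eq:row} gives
$|\nabla d(\Sigma^{(r)})|\le c_2\sqrt{\Delta_r}$.

The accumulation points form a compact set on which $d=d_\infty$. Cover it by
finitely many open sets on which the gradient inequality holds, and choose
$\theta\in(0,1)$ at least as large as all their exponents. For large $r$, the
iterate $\Sigma^{(r)}$ lies in one of these sets and $g_r\le1$, whence
$g_r^\theta\le c_3\sqrt{\Delta_r}$. If $g_r>0$, concavity of $t^{1-\theta}$
gives
\[
\sqrt{\Delta_r}\le c_3\,\Delta_r\,g_r^{-\theta}
\le\frac{c_3}{1-\theta}\big(g_r^{1-\theta}-g_{r+1}^{1-\theta}\big).
\]
If $g_r=0$, both outer terms vanish. The right-hand side telescopes, so
$\sum_r\sqrt{\Delta_r}<\infty$ and $(\Sigma^{(r)})$ is a Cauchy sequence.
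This proves the following.

\begin{corollary}
If $S$ is positive definite, then the sequence generated by
Algorithm~\ref{alg:icf} converges to a root of the likelihood equations,
whatever the number of roots.
\end{corollary}

\section{Discussion}

We have derived the convergence theorem for ICF from two facts about a single
regression: it solves one row of the likelihood equations, and it can move
the estimate far only by raising the likelihood substantially. Both come from
the normal equations \eqref{eq:normal}. The proof shares monotonicity and
compactness with its predecessors, but it never uses that an update is a
partial maximization.

The bound \eqref{eq:step} involves no constant depending on the graph, the
dimension or the starting value. It is sensitive only to the gain, which is
easily monitored while the algorithm runs. It does not, of course, say which
root is reached, and the limit need not be the global maximizer.

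\small
\begin{thebibliography}{99}

\bibitem{ama} Absil, P.-A., R. Mahony, and B. Andrews (2005). Convergence of
the iterates of descent methods for analytic cost functions. {\em SIAM J.
Optim.\/}~16, 531--547.

\bibitem{cdr} Chaudhuri, S., M. Drton, and T.~S. Richardson (2005).
Estimation of a covariance matrix with zeros. {\tt arXiv:math/0508268}.
Published in {\em Biometrika\/}~94 (2007), 199--216. Section numbers refer to
the preprint.

\bibitem{de} Drton, M. and M. Eichler (2006). Maximum likelihood estimation
in Gaussian chain graph models under the alternative Markov property. {\em
Scand. J. Statist.\/}~33, 247--257. {\tt arXiv:math/0508266}.

\bibitem{dr03} Drton, M. and T.~S. Richardson (2003). A new algorithm for
maximum likelihood estimation in Gaussian graphical models for marginal
independence. In {\em Proceedings of the 19th Conference on Uncertainty in
Artificial Intelligence}. {\tt arXiv:1212.2462}.

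\bibitem{dr04} Drton, M. and T.~S. Richardson (2004). Multimodality of the
likelihood in the bivariate seemingly unrelated regressions model. {\em
Biometrika\/}~91, 383--392.

\bibitem{korr} Khare, K., S. Oh, S. Rahman, and B. Rajaratnam (2016). A
convex framework for high-dimensional sparse Cholesky based covariance
estimation. {\tt arXiv:1610.02436}.

\bibitem{lau} Lauritzen, S.~L. (1996). {\em Graphical Models}. Oxford:
Clarendon Press.

\bibitem{mh} Marjanovic, G. and A.~O. Hero (2014). $l_0$ sparse inverse
covariance estimation. {\tt arXiv:1408.0850}.

\bibitem{ols} Olsen, R.~J. (1978). Note on the uniqueness of the maximum
likelihood estimator for the Tobit model. {\em Econometrica\/}~46,
1211--1215.

\bibitem{ost} Ostrowski, A.~M. (1966). {\em Solution of Equations and Systems
of Equations}. New York: Academic Press.

\bibitem{pow} Powell, M.~J.~D. (1973). On search directions for minimization
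algorithms. {\em Math. Programming\/}~4, 193--201.

\bibitem{tse} Tseng, P. (2001). Convergence of a block coordinate descent
method for nondifferentiable minimization. {\em J. Optim. Theory
Appl.\/}~109, 475--494.

\bibitem{wan} Wang, H. (2012). Two new algorithms for solving covariance
graphical lasso based on coordinate descent and ECM. {\tt arXiv:1205.4120}.

\bibitem{zan} Zangwill, W.~I. (1969). {\em Nonlinear Programming: A Unified
Approach}. Englewood Cliffs: Prentice-Hall.

\end{thebibliography}
\end{document}
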